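\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\AMISE}{\operatorname{AMISE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Necessary and sufficient conditions for the error expansion and the optimal kernel in circular kernel estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual expansion of the mean integrated squared error (MISE) of a circular kernel estimator of the density, or of its derivatives, rests on sufficient conditions. These are replaced here by necessary and sufficient ones. A two-sided bound on the remainder is obtained for every sample size, every symmetric unimodal kernel, and every density whose target derivative is square integrable. The order of the smallest MISE over all such kernels is found for every density, and its exact constant is given when a truncated roughness function is regularly varying. The wrapped Epanechnikov kernel, and its counterpart for derivatives, is shown to be asymptotically optimal if and only if that function is regularly varying with index zero or four. The counterpart is the polynomial kernel of M\"uller only for derivative orders $r\leq3$. For large $r$, the polynomial kernel loses a factor of order $r^2$.
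\end{abstract}

\section{Introduction}

Kernel estimation is the standard nonparametric tool for the density of a sample of angles. It goes back to \citet{Beran} and \citet{Hall}, and derivatives were considered by \citet{Klemela} and \citet{DiMarzio}. Plug-in smoothing rules and recommendations on the kernel both start from an expansion of the mean integrated squared error (MISE), so it matters when that expansion is correct.

For the $r$-th derivative of a circular density $f$, Theorem~1 of \citet{AA} gives the asymptotic error
\begin{equation}\label{classical}
\tfrac14h^2\|f^{(r+2)}\|^2+n^{-1}\|K^{(r)}\|^2,\qquad h=\int_{-\pi}^{\pi}\theta^2K(\theta)\,d\theta .
\end{equation}
It is assumed there that $f^{(r+2)}$ is continuous, that $K$ is a bounded symmetric unimodal density, and that
\[
\text{(E1)}\ \ \int\theta^4K=o(h),\qquad\qquad \text{(E2)}\ \ \int\theta^2(K^{(r)})^2=o(\|K^{(r)}\|^2).
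\]
Under a further scaling condition (E3), the paper minimizes \eqref{classical} and proposes as optimal the wrapped versions of the kernels of \citet{Epanechnikov} and \citet{Muller}. Related results on the circle are those of \citet{Tenreiro} and, for signed flat-top kernels, \citet{Tsuruta}.

More is known on the real line. For a fixed kernel and $r=0$, a weak second derivative in $L^2$ is enough; see \citet{Kabgani} for a recent account. \citet{WL} and \citet{Cline} studied the best signed kernel when the characteristic function decays regularly. Expansions and optimal kernels for densities with jumps or kinks were obtained by \citet{vanEeden}, \citet{Swanepoel} and \citet{ClineHart}. For derivatives, the optimality of the polynomial kernels is known under a restriction on the number of sign changes \citep{GMM,GM}; see also \citet{Yamasaki}. All these works start from a prescribed regularity of $f$. We know of no converse, on the line or on the circle, that identifies the densities for which the Epanechnikov kernel is optimal.

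The goal of this paper is to remove the smoothness assumption and Conditions (E1)--(E3), and to provide such converses. The answers depend on $f$ through one function $\Psi$, a truncated version of $\|f^{(r+2)}\|^2$. Theorem~\ref{th:exp} determines the remainder of the expansion up to absolute constants. Theorem~\ref{th:min} gives the smallest MISE over all symmetric unimodal kernels, whose shape may depend on $n$ and $f$. Theorem~\ref{th:iff} characterizes the densities for which the kernel minimizing \eqref{classical} attains that error. The use of truncated moments and compactness is borrowed from the theory of domains of attraction \citep[Ch.~VIII and XVII]{Feller}.

Section~\ref{sec:def} sets the notation. The expansion and the minimal error are in Section~\ref{sec:asy}, and the kernel is discussed in Section~\ref{sec:ker}. Section~\ref{sec:con} collects some remarks on the scope of the results. The proofs are in Appendices~\ref{app:exp}--\ref{app:iff}.

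\section{Kernel estimation of circular density derivatives}\label{sec:def}

Fix an integer $r\geq0$ and put $p=2r+1$. We write $\T=[-\pi,\pi)$ for the circle, $\|\cdot\|$ for the $L^2$ norm, and $W^r$ for the Sobolev space of functions with $r$ weak derivatives in $L^2$. From independent angles $\Theta_1,\ldots,\Theta_n$ with density $f$, the derivative $f^{(r)}$ is estimated by
\[
\hat f_K^{(r)}(\theta)=\frac1n\sum_{i=1}^nK^{(r)}(\theta-\Theta_i),\qquad \MISE_n(K)=\E\|\hat f_K^{(r)}-f^{(r)}\|^2 .
\]
The following assumptions hold throughout.
\begin{enumerate}
\item[(B1)] The density $f$ belongs to $W^r(\T)$ and is not uniform.
\item[(B2)] The kernel belongs to the class $\cK$ of even densities in $W^r(\T)$ that are nonincreasing on $(0,\pi)$.
\end{enumerate}
The Sobolev conditions are just what makes the MISE finite. For the uniform density the uniform kernel has no error.

Let $\alpha_j=\int K(\theta)\cos(j\theta)\,d\theta$ and $w_j=\pi^{-1}j^{2r}|\E e^{ij\Theta_1}|^2$ for $j\geq1$, so that $0<\sum w_j<\infty$. Parseval's identity gives the well-known exact formula
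\begin{equation}\label{exact}
\MISE_n(K)=B(K)+\frac{\|K^{(r)}\|^2-\|K*f^{(r)}\|^2}{n},\qquad B(K)=\sum_{j\geq1}w_j(1-\alpha_j)^2,
\end{equation}
where $B(K)$ is the integrated squared bias and $\|K*f^{(r)}\|\leq\|f^{(r)}\|$. As in \eqref{classical}, the bandwidth $h$ is the second moment of $K$.

The \emph{truncated roughness} of $f$ is
\begin{equation}\label{Psi}
\Psi(t)=\sum_{j\geq1}w_j\min(j,t)^4,\qquad t>0 .
\end{equation}
It is continuous and nondecreasing, with limit $\|f^{(r+2)}\|^2$ if $f\in W^{r+2}(\T)$ and $\infty$ otherwise. The function $e(t)=\Psi(t)/t^4$ is nonincreasing. We say that $\Psi$ is \emph{regularly varying with index} $\gamma$ if $\Psi(zt)/\Psi(t)\to z^\gamma$ as $t\to\infty$ for all $z>0$. Necessarily $\gamma\in[0,4]$. The case $\gamma=0$ is called \emph{slow variation}, and it includes every $f\in W^{r+2}(\T)$. We denote by $J_t$ a random integer with $\Pr(J_t=j)=w_j\min(j,t)^4/\Psi(t)$.

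Finally, let $\cH$ be the class of even, compactly supported densities in $W^r(\R)$ that are nonincreasing on $(0,\infty)$. For $H\in\cH$, write $\hat H$ for its characteristic function, $\mu_2(H)$ for its variance, and $H_\sigma(x)=H(x/\sigma)/\sigma$. When $H_\sigma$ is supported in $[-\pi,\pi]$, it is a kernel in $\cK$, with $\alpha_j=\hat H(\sigma j)$ and $\|H_\sigma^{(r)}\|^2=\sigma^{-p}\|H^{(r)}\|^2$.

\section{Asymptotic results}\label{sec:asy}

For $K\in\cK$ and $t=2h^{-1/2}$, define
\begin{equation}\label{amise}
\AMISE_n(K)=\frac14h^2\Psi(t)+\frac1n\|K^{(r)}\|^2,\qquad
\Delta(K)=\frac1h\int_{-\pi}^{\pi}\theta^2\,\E\min(1,J_t^2\theta^2)\,K(\theta)\,d\theta .
\end{equation}
The number $\Delta(K)\in(0,1]$ is a Lindeberg-type ratio. The first result shows that it is the relative error of the bias term, up to absolute constants.

\begin{theorem}\label{th:exp}
Under (B1) and (B2), for every $n\geq1$,
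\[
\frac1{52}h^2\Psi(t)\Delta(K)\ \leq\ \AMISE_n(K)-\MISE_n(K)\ \leq\ \frac12h^2\Psi(t)\Delta(K)+\frac1n\|f^{(r)}\|^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:exp}
Let $K_n\in\cK$ have bandwidths $h_n\to0$. Then $\MISE_n(K_n)\sim\AMISE_n(K_n)$ if and only if
\[
h_n^2\,\Psi(2h_n^{-1/2})\,\Delta(K_n)=o(\AMISE_n(K_n)).
\]
If the second term of $\AMISE_n(K_n)$ is at most of the order of the first, this means $\Delta(K_n)\to0$. Moreover:
\begin{enumerate}
\item[(a)] If $f\in W^{r+2}(\T)$, then $\AMISE_n(K_n)$ is asymptotically equivalent to \eqref{classical}, and $\Delta(K_n)\to0$ if and only if (E1) holds.
\item[(b)] For any $H\in\cH$, we have $\Delta(H_\sigma)\to0$ as $\sigma\to0$ if and only if $\Psi$ is slowly varying.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{th:exp} and part (a) contain Theorem~1 of \citet{AA}. They show that (E2), the boundedness of $K$ and the continuity of $f^{(r+2)}$ are not needed, while (E1) is necessary when bias and variance are balanced. This role of the fourth moment has a classical analogue in the saturation theory of positive convolution operators \citep{BN}.
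\end{remark}

We turn to the smallest error. Define
\[
\cE_n=\inf_{K\in\cK}\MISE_n(K),\qquad \cE_n(H)=\inf_\sigma\MISE_n(H_\sigma),\qquad Q_r=\inf_{H\in\cH}\mu_2(H)^{p/2}\|H^{(r)}\|^2 ,
\]
where $\sigma$ ranges over the values for which $H_\sigma$ is supported in $[-\pi,\pi]$. Let $t_n\to\infty$ be the unique solution of $n\Psi(t)=t^{2r+5}$, and put
\[
\varepsilon_n=e(t_n)=t_n^p/n=\Psi(t_n)^{(2r+1)/(2r+5)}\,n^{-4/(2r+5)} .
\]

\begin{theorem}\label{th:min}
Assume (B1).
\begin{enumerate}
\item[(a)] For every $H\in\cH$ there are constants $c_r>0$ and $C_{r,H}<\infty$, not depending on $f$, such that
\[
c_r\leq\liminf_{n\to\infty}\cE_n/\varepsilon_n\leq\limsup_{n\to\infty}\cE_n(H)/\varepsilon_n\leq C_{r,H}.
\]
\item[(b)] If $\Psi$ is regularly varying with index $\gamma$, then $\cE_n/\varepsilon_n\to A_{r,\gamma}$, where
\[
A_{r,0}=\frac{2r+5}{8r+4}\big((2r+1)Q_r\big)^{4/(2r+5)},\qquad A_{r,4}=1,
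\]
and, for $0<\gamma<4$,
\[
A_{r,\gamma}=\inf_{H\in\cH}\Big\{\frac{\gamma(4-\gamma)}4\int_0^\infty(1-\hat H(u))^2u^{\gamma-5}du+\|H^{(r)}\|^2\Big\}.
\]
\end{enumerate}
\end{theorem}

For $f\in W^{r+2}(\T)$, part (b) has the form of Corollary~1 of \citet{AA}. It now concerns the exact MISE, and the infimum runs over all of $\cK$, including kernels that violate (E1)--(E3), such as the wrapped Cauchy. Part (a) says that, whatever the density, changing the shape of the kernel with $n$ gains at most a constant factor.

\section{The choice of the kernel}\label{sec:ker}

We first describe the shape that minimizes the classical formula \eqref{classical}. We then find the densities for which it also minimizes the MISE.

\subsection{The classical optimal shape}

Let $M$ be the density proportional to $(1-x^2)_+^{r+1}$ \citep{Muller}. For $r=0,1,2$ it is the Epanechnikov, biweight and triweight kernel. Its value in the criterion defining $Q_r$ is
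\begin{equation}\label{QM}
Q_r^M=\mu_2(M)^{p/2}\|M^{(r)}\|^2=\frac{4\,(2r)!\,\Gamma(r+5/2)}{\sqrt\pi\,r!\,(2r+5)^{r+3/2}} .
\end{equation}

\begin{proposition}\label{pr:shape}
The infimum $Q_r$ is positive and is attained by a unique $G^*\in\cH$ of variance one. Moreover:
\begin{enumerate}
\item[(a)] On some interval $(0,\delta)$, $G^*$ is a polynomial, $(G^*)'<0$, and $(G^*)^{(2r)}$ has the form $a_0+a_2x^2$.
\item[(b)] If $r\leq3$, then $G^*$ is a dilation of $M$ and $Q_r=Q_r^M$. If $r\geq4$, then $Q_r<Q_r^M$.
\item[(c)] There are absolute constants $c,C>0$ such that $c\leq(r+1)^9\,(4\pi^2/3)^{-r}\,Q_r\leq C$ for all $r$.
\end{enumerate}
\end{proposition}

Hence the polynomial kernels suggested in Section~5.3 of \citet{AA} are optimal in the unimodal class of that paper only for $r\leq3$. This does not conflict with \citet{GMM} or \citet{GM}, who restrict the sign changes of $K^{(r)}$. By (c) and Stirling's formula, the ratio between the minimal errors of $M$ and $G^*$ for a smooth density satisfies
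\[
\big(Q_r^M/Q_r\big)^{4/(2r+5)}\sim\frac{9r^2}{4\pi^4e^4},\qquad r\to\infty .
\]

\subsection{The densities for which it is optimal}

\begin{theorem}\label{th:iff}
Under (B1), $\cE_n(G^*)/\cE_n\to1$ if and only if $\Psi$ is regularly varying with index $0$ or $4$. In particular, if $\sum_jj^aw_j<\infty$ for some $a>0$, then $G^*$ is asymptotically optimal if and only if $\Psi$ is slowly varying.
\end{theorem}

No regular variation is assumed in the ``only if'' part, which therefore covers lacunary and oscillating spectra. The index $4$ is degenerate: the error decreases more slowly than any power of $n$, and every $H\in\cH$ is asymptotically optimal.

For some examples, take $r=0$, so that $G^*$ is the Epanechnikov kernel and $Q_0=3/(5\sqrt5)$. The density $f(\theta)=(2\pi)^{-1}(1+\frac12\sum_jj^{-5/2}\cos j\theta)$ is not in $W^2(\T)$, and $\Psi(t)\sim(16\pi)^{-1}\log t$. The Epanechnikov kernel is still optimal, with
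\[
\cE_n\sim\frac54\,Q_0^{4/5}\Big(\frac{\log n}{80\pi}\Big)^{1/5}n^{-4/5}.
\]
The triangular density has index $1$ and the wrapped exponential has index $3$. For both, the Epanechnikov kernel is not optimal, in agreement with the results on the line for kinks and jumps cited in the Introduction.

\section{Concluding remarks}\label{sec:con}

For the kernels considered by \citet{AA}, the validity of the MISE expansion and the optimality of the classical shape have been characterized with no smoothness assumption beyond (B1). The results concern non-random kernels. They give the benchmark for a data-based rule, but no such rule is analysed here. The constants $Q_r$ for $r\geq4$, and $A_{r,\gamma}$ for $0<\gamma<4$, are given as variational problems. We do not claim that the gain in Proposition~\ref{pr:shape}(b) is of practical size for small $r$.

Unimodality cannot be dropped from Theorems~\ref{th:min} and~\ref{th:iff}. If $f$ has period $2\pi/k$ and $\sigma$ is small, the kernel $k^{-1}\sum_{l=0}^{k-1}H_\sigma(\theta-2\pi l/k)$ has the same bias as $H_\sigma$, while $\|K^{(r)}\|^2$ is divided by $k$. For smooth $f$, this divides the minimal error by $k^{4/(2r+5)}$. We do not know whether the asymptotic optimality of a fixed shape other than $G^*$ also forces $\Psi$ to be regularly varying.

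\appendix

\section{Proofs for the error expansion}\label{app:exp}

Let $S(y)=\sin(y)/y$, with $S(0)=1$ and $S(\infty)=0$. We use the elementary bounds
\begin{equation}\label{sinc}
S(y)\geq-\frac14,\qquad \frac{y^2}{3+y^2}\leq1-S(y)^2\leq\frac{y^2}3,\qquad 1-S(y)\geq\frac18\min(1,y^2).
\end{equation}
By Khinchine's theorem \citep[Section~V.9]{Feller}, an even density that is nonincreasing on $(0,\infty)$ is the law of $UY$, where $U$ is uniform on $[-1,1]$ and $Y>0$ is independent of $U$. For $K\in\cK$ this gives $\alpha_j=\E S(jY)\geq-1/4$.

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $Z$ have density $\theta^2K(\theta)/h$ and be independent of $J_t$. Put
\[
d_j=\E\min(1,j^2Z^2),\qquad \rho_j=\frac{1-\alpha_j}{\min(j^2h/2,\,2)}\in[0,1].
\]
Then $\Delta(K)=\E d_{J_t}$. Since $\min(j^2h/2,2)=\frac12h\min(j,t)^2$, formula \eqref{exact} gives
\[
\AMISE_n(K)-\MISE_n(K)=\tfrac14h^2\Psi(t)\,\E(1-\rho_{J_t}^2)+n^{-1}\|K*f^{(r)}\|^2 .
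\]
It suffices to show that $d_j/13\leq1-\rho_j^2\leq2d_j$.

If $j\leq t$, then $\rho_j=\E S(jZ/2)^2$. By \eqref{sinc}, $d_j/13\leq1-\rho_j\leq d_j$, and the claim follows.

If $j>t$, then $\rho_j\leq5/8$, so $39/64\leq1-\rho_j^2\leq1$. Also, $\Pr(Z^2<h/2)\leq1/2$ and $j^2h/2>2$, so $1/2\leq d_j\leq1$. The claim follows again.
\end{proof}

Let $P_t$ be the law of $J_t/t$, regarded as a probability on the compact space $[0,\infty]$. Define $P^{(0)}=\delta_0$, $P^{(4)}=\delta_\infty$ and, for $0<\gamma<4$,
\[
P^{(\gamma)}(du)=\tfrac14\gamma(4-\gamma)\min(u,1)^4u^{\gamma-5}\,du .
\]

\begin{lemma}\label{le:rv}
$\Psi$ is regularly varying with index $\gamma$ if and only if $P_t\to P^{(\gamma)}$ weakly as $t\to\infty$.
\end{lemma}

\begin{proof}
For a probability $P$ on $[0,\infty]$, let $\phi_P(z)=\int\min(u,z)^4\min(u,1)^{-4}P(du)$. The integrand extends continuously to $[0,\infty]$. We have $\phi_{P_t}(z)=\Psi(zt)/\Psi(t)$ and $\phi_{P^{(\gamma)}}(z)=z^\gamma$. The function $\phi_P$ determines $P$: indeed $\phi_P(0+)=P(\{0\})$, and the right derivative of $\phi_P$ at $z$ is $4z^3\int_{(z,\infty]}\min(u,1)^{-4}P(du)$. The lemma follows from the weak compactness of the probabilities on $[0,\infty]$.
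\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Since $\alpha_j\geq1-j^2h_n/2\to1$ for each $j$, we have $\|K_n^{(r)}\|\to\infty$. The term $\|f^{(r)}\|^2/n$ in Theorem~\ref{th:exp} is therefore negligible, and the first assertions follow.

In case (a), $\Psi(t)\to\|f^{(r+2)}\|^2$ and the variables $J_t$ are tight. For every $N$,
\[
\pi^{-2}\E Z^2\leq\Delta(K)\leq\Pr(J_t>N)+N^2\E Z^2,\qquad \E Z^2=h^{-1}\int\theta^4K .
\]
So $\Delta(K_n)\to0$ is equivalent to (E1).

In case (b), $J_tZ=(J_t/t)(tZ)$, where the law of $tZ$ does not depend on $\sigma$ and has no atom at zero. Thus $\Delta(H_\sigma)\to0$ if and only if $P_t\to\delta_0$, and Lemma~\ref{le:rv} applies.
\end{proof}

\section{Proofs for the minimal error}\label{app:min}

For $H\in\cH$, let $\beta_H(u)=(1-\hat H(u))/\min(1,u^2)$. This is continuous on $[0,\infty]$, with $\beta_H(0)=\mu_2(H)/2$ and $\beta_H(\infty)=1$. By the definition of $P_t$,
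\begin{equation}\label{Bt}
B(H_{1/t})=e(t)\int\beta_H^2\,dP_t .
\end{equation}
The next lemma describes all subsequential limits of the minimal error.

\begin{lemma}\label{le:lim}
Let $\tau_i\to\infty$ and $n_i\to\infty$, and put $e_i=e(\tau_i)$. Suppose that $P_{\tau_i}\to P$ weakly and $\tau_i^p/(n_ie_i)\to\lambda\in(0,\infty)$. Define
\[
I(H)=\int\beta_H^2\,dP+\lambda\|H^{(r)}\|^2,\qquad H\in\cH .
\]
\begin{enumerate}
\item[(i)] If $H\in\cH$ and $\sigma_i\to\sigma\in(0,\infty)$, then $\MISE_{n_i}(H_{\sigma_i/\tau_i})/e_i\to I(H_\sigma)$.
\item[(ii)] $\cE_{n_i}/e_i\to\inf_{H\in\cH}I(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $1/n_i=o(e_i)$. Part (i) follows from \eqref{exact} and \eqref{Bt}, since $\beta_{H_{\sigma_i}}\to\beta_{H_\sigma}$ uniformly. It gives the upper bound in (ii).

For the lower bound, take $K_i\in\cK$ such that, along a subsequence, $\MISE_{n_i}(K_i)/e_i$ tends to $\ell=\liminf\cE_{n_i}/e_i<\infty$. Let $Y_i$ be the Khinchine variable of $K_i$, and let $L_i$ be the law of $\tau_iY_i$. Along a further subsequence, $L_i\to L$ weakly on $[0,\infty]$. Let $Y$ have law $L$ and put $q=L(\{\infty\})$.

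\emph{The variance.} The densities $H_i(x)=K_i(x/\tau_i)/\tau_i$ on $(-\pi\tau_i,\pi\tau_i)$ converge vaguely to the law of $UY$ restricted to $\{Y<\infty\}$. On their domains,
\[
\int(H_i^{(r)})^2=\tau_i^{-p}\|K_i^{(r)}\|^2=\frac{1+o(1)}{\lambda}\,\frac{\|K_i^{(r)}\|^2}{n_ie_i},
\]
which is bounded. So the limit is a finite measure whose $r$-th distributional derivative is in $L^2$. It therefore has a density $H\in W^r(\R)$, which is even, nonincreasing on $(0,\infty)$, and of mass $1-q$. In particular $L(\{0\})=0$. By weak lower semicontinuity,
\[
\lambda\|H^{(r)}\|^2\leq\liminf\|K_i^{(r)}\|^2/(n_ie_i).
\]

\emph{The bias.} Define $g(u,y)=(1-S(uy))/\min(1,u^2)$ for $0<u<\infty$, together with $g(0,y)=y^2/6$ and $g(\infty,y)=\mathbf 1\{y>0\}$. This function is nonnegative and lower semicontinuous on $[0,\infty]^2$. Indeed, it tends to $\infty$ at $(0,\infty)$ by \eqref{sinc}, and its only discontinuity is at $(\infty,0)$, where it vanishes. Now
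\[
B(K_i)/e_i=\iiint g(u,y)\,g(u,y')\,L_i(dy)\,L_i(dy')\,P_{\tau_i}(du).
\]
By the portmanteau theorem, the lower limit is at least $\int\beta^2dP$, where $\beta(u)=\int g(u,y)L(dy)$. Explicitly, $\beta(\infty)=1$ and
\[
\beta(u)=\frac{q+\int(1-\cos ux)H(x)\,dx}{\min(1,u^2)},\qquad 0<u<\infty .
\]
The value $\beta(0)$ is $\frac12\int x^2H$ if $q=0$, and $\infty$ if $q>0$. We have shown that
\begin{equation}\label{low}
\ell\geq\int\beta^2dP+\lambda\|H^{(r)}\|^2 .
\end{equation}

\emph{Approximation from $\cH$.} Let $\chi$ be smooth, even, compactly supported, nonincreasing on $(0,\infty)$, and equal to one near zero. Put $\tilde H^N=H\chi(\cdot/N)$ and $m_N=\int\tilde H^N$. Then $\tilde H^N\to H$ in $W^r(\R)$ and $m_N\to1-q$.

If $q=0$, take $H^N=\tilde H^N/m_N\in\cH$, which satisfies $\beta_{H^N}\leq\beta/m_N$.

If $q>0$, the finiteness of \eqref{low} implies $P(\{0\})=0$ and $\int\min(1,u)^{-4}dP<\infty$. Fix $H^\circ\in\cH$ and take $H^N=\tilde H^N+(1-m_N)H^\circ_N\in\cH$, where $H^\circ_N$ is the dilation by $N$. Then $\beta_{H^N}\to\beta$ on $(0,\infty]$, with $\beta_{H^N}\leq2/\min(1,u^2)$.

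In both cases $H^N\to H$ in $W^r(\R)$, and $\limsup_NI(H^N)$ is at most the right-hand side of \eqref{low}. Hence $\ell\geq\inf_{\cH}I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:min}]
With $\tau=t_n$ we have $\lambda=1$. The upper bound in (a) follows from \eqref{exact} and \eqref{Bt}, with $C_{r,H}=\sup\beta_H^2+\|H^{(r)}\|^2$.

For the lower bound, by compactness and Lemma~\ref{le:lim}(ii), it is enough to bound $I(H)$ from below uniformly in $P$ and $H\in\cH$. Let $Y$ be the Khinchine variable of $H$. By \eqref{sinc}, $\beta_H\geq\frac18\E\min(1,Y^2)$. If $\Pr(Y\geq1)\geq1/2$, this gives $I(H)\geq1/256$. Otherwise $\int_{-1}^1H\geq1/2$, so $\|H\|^2\geq1/8$. Since $|\hat H|\leq1$, Plancherel's identity gives $\|H\|^2\leq a/\pi+a^{-2r}\|H^{(r)}\|^2$ for all $a>0$. Taking $a=\pi/16$, we get $I(H)\geq(\pi/16)^{2r}/16$.

In (b), Lemmas~\ref{le:rv} and~\ref{le:lim} show that the limit is $\inf I$, with $P=P^{(\gamma)}$. This is the stated formula for $0<\gamma<4$. For $\gamma=4$, $I(H_\sigma)=1+\sigma^{-p}\|H^{(r)}\|^2$ has infimum one. For $\gamma=0$ and $\mu_2(H)=1$, $I(H_\sigma)=\sigma^4/4+\sigma^{-p}\|H^{(r)}\|^2$ is smallest at $\sigma^{2r+5}=p\|H^{(r)}\|^2$. Minimizing over $H$ gives $A_{r,0}$.
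\end{proof}

\section{Proof of Proposition~\ref{pr:shape}}\label{app:shape}

Let $\overline\cH$ be defined as $\cH$, with finite variance in place of compact support. We solve the problem in $\overline\cH$ and show that the solution belongs to $\cH$. Let $\overline Q$ be the infimum over $\overline\cH$.

\emph{Step 1: existence and uniqueness.} The criterion is invariant under dilations, so take a minimizing sequence with variance one. It is tight and its $r$-th derivatives are bounded in $L^2$. As in Lemma~\ref{le:lim}, a weak limit has a density $G^*\in\overline\cH$, with $\mu_2(G^*)\leq1$ and $\|(G^*)^{(r)}\|^2\leq\overline Q$. Hence $G^*$ is a minimizer, $\overline Q>0$ and $\mu_2(G^*)=1$.

On the convex cone generated by $\overline\cH$, consider the strictly convex functional
\[
F(G)=\tfrac12\|G^{(r)}\|^2+\int(x^2-1)G(x)\,dx .
\]
If $\mu_2(H)=1$, then $F(mH_\sigma)=\frac12m^2\sigma^{-p}\|H^{(r)}\|^2+m(\sigma^2-1)$. The minimum over $m\geq0$ and $\sigma>0$ is $-\kappa_r/\|H^{(r)}\|^2$, where $\kappa_r>0$ depends only on $r$. So, up to multiples and dilations, the two problems have the same minimizers, and $G^*$ is unique. Let $G$ be the minimizer of $F$.

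For $r\geq1$, put $s=r-1$, $v=-G'$ and $V(x)=x^3/3-x$. Then
\[
F=\tfrac12\|v^{(s)}\|^2+\int Vv .
\]
The admissible $v$ are the odd functions in $W^s(\R)$ with $v\geq0$ on $(0,\infty)$ and $\int_0^\infty(x+x^3)v<\infty$.

\emph{Step 2: the case $r\leq3$.} Let $b=\sqrt{2r+1}$ and $G_0(x)=2(b^2-x^2)_+^{r+1}/(2r+2)!$. Direct differentiation gives $(-1)^rG_0^{(2r)}=1-x^2$ on $(-b,b)$. Integration by parts, with $\mu_2(M)=1/(2r+5)$, then yields \eqref{QM} for every $r$.

For $r=0$, $G_0$ minimizes the integrand of $F$ pointwise. For $1\leq r\leq3$, let $v_0=-G_0'$. The odd distribution $\mu=(-1)^sv_0^{(2s)}+V$ vanishes on $(-b,b)$. It equals $V>0$ on $(b,\infty)$, because $b\geq\sqrt3$. At $b$ it has no mass if $s\leq1$, and it has the atom $-v_0'''(b-)>0$ if $s=2$. Thus, for admissible $v$,
\[
F(v)-F(v_0)=\tfrac12\|(v-v_0)^{(s)}\|^2+2\int_{[b,\infty)}v\,d\mu\geq0 .
\]
So $G=G_0$, which proves (a), (b) and compact support for $r\leq3$.

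\emph{Step 3: parts (a) and (b) for $r\geq4$.} Here $s\geq3$ and $v$ is continuous. Adding to $v$ the odd extension of a nonnegative function in $C_c^\infty(0,\infty)$ preserves admissibility. On $\{v>0\}$, small perturbations of both signs are allowed. Hence $\mu=(-1)^sv^{(2s)}+V$ is a nonnegative measure on $(0,\infty)$ that vanishes on $\{v>0\}$.

It follows that $v\in C^{2s-2}(0,\infty)\subset C^{s+1}(0,\infty)$. The derivative of a dilation of $M$ is not $C^{s+1}$ at the end of its support, so $M$ is not a minimizer. This behaviour is related to that of state constraints of order three in optimal control \citep{Robbins}.

On $(0,\sqrt3)$ we have $V<0$, so $(-1)^sv^{(2s-2)}$ is strictly convex. By Rolle's theorem, $v$ has at most $2s$ zeros there. Thus $v>0$ on some $(0,\delta)$. On this interval $\mu=0$, which gives $(-1)^rG^{(2r)}=1-x^2$ and proves (a).

\emph{Step 4: compact support for $r\geq4$.} We use the hole-filling device of \citet{Widman}. For $x\geq3$ we have $V(x)\geq1$, and we set $E(x)=\int_x^\infty\{(v^{(s)})^2+v\}$. Suppose that $E(x)>0$, and let $l=E(x)^{1/(2s+1)}$ and $\Omega=[x,x+l]$.

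Compare $v$ with $v\chi$, where $\chi$ is smooth and even, $0\leq\chi\leq1$, $\chi=1$ on $[0,x]$, $\chi=0$ beyond $x+l$, and $|\chi^{(i)}|\leq Cl^{-i}$ for $i\leq s$. Minimality gives $E(x+l)\leq\int_\Omega((v\chi)^{(s)})^2$. The interpolation inequality on the unit interval, after scaling, reads
\[
l^{2i}\int_\Omega(v^{(i)})^2\leq C\,l^{2s}\int_\Omega(v^{(s)})^2+C\,l^{-1}\Big(\int_\Omega v\Big)^2,\qquad 0\leq i\leq s .
\]
With Leibniz's rule and $\int_\Omega v\leq l^{2s+1}$, we obtain
\[
E(x+l)\leq C\int_\Omega(v^{(s)})^2+C\,l^{-2s-1}\Big(\int_\Omega v\Big)^2\leq C\{E(x)-E(x+l)\},
\]
where $C$ depends only on $s$. So $E(x+l)\leq E(x)\,C/(C+1)$. Iterating from $x=3$, the values of $E$ and the steps $l$ decrease geometrically. Hence $E$ vanishes at a finite point, $G^*\in\cH$ and $\overline Q=Q_r$.

\emph{Step 5: the upper bound in (c).} The construction is a unimodal variant of the band-limited density of \citet{Bohman}. Let $T_*=2\pi/\sqrt3$ and $\psi(y)=\sin(\sqrt3\,y)\mathbf 1\{|y|\leq T_*/2\}$. Let $D$ be the density proportional to $|\int\psi(y)e^{ixy}dy|^2$. It is even, $D(0)=0$, and its variance is $\|\psi'\|^2/\|\psi\|^2=3$. Its characteristic function $\hat D=-\psi*\psi/\|\psi\|^2$ satisfies $|\hat D(y)|\leq C(T_*-|y|)_+^3$, because $\psi$ is Lipschitz.

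The density $H(x)=\int_{|x|}^\infty D(z)z^{-1}dz$ is even and unimodal, with variance one and $-xH'=D$. Therefore $(y\hat H)'=\hat D$. Since $\int_0^\infty\hat D=\pi D(0)=0$, we have $y\hat H(y)=-\int_y^\infty\hat D$ for $y>0$. Together with $|\hat H|\leq1$, this gives $|\hat H(y)|\leq C(T_*-|y|)_+^4$. Thus $H\in\overline\cH$ and
\[
Q_r\leq C\int_0^{T_*}y^{2r}(T_*-y)^8dy\leq C\,T_*^{2r}(r+1)^{-9}.
\]

\emph{Step 6: the lower bound in (c).} As $Q_r>0$, we may assume $r\geq4$. Constants in this step are absolute. Now let $D=-x(G^*)'$. It is a compactly supported even density in $W^3(\R)$, with variance $3$, $D(0)=0$ and $\hat D=(y\hat G^*)'$. For $T>0$, the function $\Phi_T(x)=(x^2-4\pi^2/T^2)D(x)$ is nonnegative on $(2\pi/T)\mathbb Z$. Poisson's summation formula gives
\begin{equation}\label{poisson}
\frac{4\pi^2}{T^2}-3\leq2\sum_{k\geq1}\hat\Phi_T(kT).
\end{equation}
The series converges absolutely and locally uniformly in $T$. With $\varphi_k(T)=\hat G^*(kT)$,
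\[
\hat\Phi_T(kT)=-k^{-2}(T\varphi_k'''+3\varphi_k'')-4\pi^2T^{-2}(T\varphi_k'+\varphi_k).
\]

On $\Omega=[T_*-2/r,\,T_*-1/r]$, the left-hand side of \eqref{poisson} is at least $c/r$. Fix a smooth density $\zeta$ supported in $(1,2)$, and integrate \eqref{poisson} against $r\zeta(r(T_*-T))$. Integration by parts, followed by the Cauchy--Schwarz inequality and $\int_0^\infty y^{2r}\hat G^*(y)^2dy=\pi Q_r$, yields
\[
\frac cr\leq Cr^4\sum_{k\geq1}\int_\Omega|\varphi_k|\leq Cr^{7/2}\sum_{k\geq1}k^{-r-1/2}\,(T_*-2/r)^{-r}\,Q_r^{1/2}\leq Cr^{7/2}\,T_*^{-r}Q_r^{1/2}.
\]
Hence $Q_r\geq cT_*^{2r}r^{-9}$.\qed

\section{Proof of Theorem~\ref{th:iff}}\label{app:iff}

If the index is $0$ or $4$, the proof of Theorem~\ref{th:min}(b) shows that $\inf_\sigma I(G^*_\sigma)=\inf_{\cH}I$. Lemma~\ref{le:lim} then gives $\cE_n(G^*)\sim\cE_n$.

Conversely, assume that $\cE_n(G^*)\sim\cE_n$. Steps 1 and 2 show that every weak limit $P$ of $P_t$, as $t\to\infty$, is carried by $\{0,\infty\}$. Suppose instead that $P_{\tau_i}\to P$, with $\tau_i\to\infty$ and $P((a,\infty))>0$ for some $a>0$. Put $e_i=e(\tau_i)$.

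\emph{Step 1: sample sizes for which the best scale is of order $1/\tau_i$.} The best bandwidth may skip scales as $n$ grows, so these sample sizes have to be chosen. Since $\hat G^*$ vanishes at infinity, we can fix $\Lambda$ so large that
\[
\ell:=\Big(1-\sup_{y\geq\Lambda a}|\hat G^*(y)|\Big)^2P((a,\infty])>P(\{\infty\}).
\]
The set $(a,\infty]$ is open, so \eqref{Bt} gives
\begin{equation}\label{large}
\liminf_{i\to\infty}\ \inf_{\sigma\geq\Lambda}B(G^*_{\sigma/\tau_i})/e_i\geq\ell .
\end{equation}
On the other hand, as $\sigma\to0$, the functions $\beta_{G^*_\sigma}$ are bounded by $2$ and tend to zero on $[0,\infty)$. Hence $\int\beta_{G^*_\sigma}^2dP\to P(\{\infty\})<\ell$. Fix a small $\sigma_0$, and then a small $\lambda>0$, such that $I(G^*_{\sigma_0})<\ell$.

Let $n_i=\lceil\tau_i^p/(\lambda e_i)\rceil$, so that Lemma~\ref{le:lim} applies. Choose $\sigma_i$ with
\[
\MISE_{n_i}(G^*_{\sigma_i/\tau_i})=\cE_{n_i}(G^*)+o(e_i)\leq\{I(G^*_{\sigma_0})+o(1)\}e_i .
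\]
By \eqref{large}, $\sigma_i<\Lambda$ for large $i$. By \eqref{exact}, the left-hand side is at least $\{(\lambda+o(1))Q_r\sigma_i^{-p}-o(1)\}e_i$, so $\sigma_i$ is bounded away from zero. Along a subsequence, $\sigma_i\to\sigma\in(0,\infty)$. The two parts of Lemma~\ref{le:lim} and the assumption $\cE_n(G^*)\sim\cE_n$ now show that $H=G^*_\sigma$ minimizes $I$ over all of $\cH$.

\emph{Step 2: the first-order condition.} By Proposition~\ref{pr:shape}(a), $H$ is a polynomial on some $(0,\delta)$, with $H'<0$ and $H^{(2r)}$ an even polynomial of degree at most two. Let $\eta$ be smooth and even, with compact support in $\{0<|x|<\delta\}$ and $\int\eta=0$. Then $H+\epsilon\eta\in\cH$ for all small $|\epsilon|$. Differentiating $I(H+\epsilon\eta)$ at $\epsilon=0$ gives
\[
\int\eta(x)\big\{N(x)+\lambda(-1)^rH^{(2r)}(x)\big\}dx=0,\qquad N(x)=\int_{[0,\infty)}\beta_H(u)\frac{1-\cos ux}{\min(1,u^2)}\,P(du),
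\]
where the fraction is read as $x^2/2$ at $u=0$. The expression in braces is even, so it is constant on $(0,\delta)$. Thus $N(x)=b_0+b_2x^2$ on this interval. By dominated convergence $N(0+)=0$, so $b_0=0$. For $0<x<\delta/2$ it follows that
\[
0=4N(x)-N(2x)=2\int_{(0,\infty)}\beta_H(u)\frac{(1-\cos ux)^2}{\min(1,u^2)}\,P(du).
\]
Integrating in $x$ and using $\beta_H>0$, we get $P((0,\infty))=0$, a contradiction.

\emph{Step 3: the mass cannot be shared between $0$ and $\infty$.} Let
\[
m(t)=P_t([0,1])=\Psi(t)^{-1}\sum_{j\leq t}j^4w_j .
\]
By Steps 1 and 2, $P_t([1,2])\to0$. Hence, uniformly in $z\in[1,2]$, as $t\to\infty$,
\[
\frac{\Psi(zt)}{\Psi(t)}=m(t)+z^4(1-m(t))+o(1),\qquad m(zt)=\frac{m(t)}{m(t)+z^4(1-m(t))}+o(1).
\]
Suppose that $m(t)$ does not tend to one. Then there are $\epsilon\in(0,1)$ and arbitrarily large $t_0$ with $m(t_0)\leq1-\epsilon$. Put $\kappa=1/(1+15\epsilon)<1$. Whenever $m(t)\leq1-\epsilon$, we have $m(2t)\leq\kappa m(t)+o(1)$.

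Choose $t_0$ so large that this error term is at most $(1-\kappa)(1-\epsilon)$ for $t\geq t_0$. By induction, $m(2^kt_0)\leq1-\epsilon$ for all $k$, and the recursion then gives $m(2^kt_0)\to0$. Since $m(zt)\leq m(t)+o(1)$ for $z\in[1,2]$, we conclude that $m(t)\to0$.

Therefore $m(t)$ tends to one or to zero, that is, $P_t\to\delta_0$ or $P_t\to\delta_\infty$. By Lemma~\ref{le:rv}, $\Psi$ is regularly varying with index $0$ or $4$.

Finally, if $\sum j^aw_j<\infty$ with $0<a\leq4$, then $\Psi(t)=O(t^{4-a})$, which excludes the index $4$.\qed

\begin{thebibliography}{99}

\bibitem[Ameijeiras-Alonso(2022)]{AA} Ameijeiras-Alonso, J. (2022). A reliable data-based smoothing parameter selection method for circular kernel estimation. arXiv:2211.10212. Published in \emph{Stat. Comput.} 34 (2024), 73. Numbering refers to the arXiv version.

\bibitem[Beran(1979)]{Beran} Beran, R. (1979). Exponential models for directional data. \emph{Ann. Statist.} 7, 1162--1178.

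\bibitem[Bohman(1960)]{Bohman} Bohman, H. (1960). Approximate Fourier analysis of distribution functions. \emph{Ark. Mat.} 4, 99--157.

\bibitem[Butzer and Nessel(1971)]{BN} Butzer, P. L. and R. J. Nessel (1971). \emph{Fourier Analysis and Approximation}. Birkh\"auser.

\bibitem[Cline(1990)]{Cline} Cline, D. B. H. (1990). Optimal kernel estimation of densities. \emph{Ann. Inst. Statist. Math.} 42, 287--303.

\bibitem[Cline and Hart(1991)]{ClineHart} Cline, D. B. H. and J. D. Hart (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives. \emph{Statistics} 22, 69--84.

\bibitem[Di~Marzio et~al.(2011)]{DiMarzio} Di Marzio, M., A. Panzera and C. C. Taylor (2011). Kernel density estimation on the torus. \emph{J. Statist. Plann. Inference} 141, 2156--2173.

\bibitem[Epanechnikov(1969)]{Epanechnikov} Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.} 14, 153--158.

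\bibitem[Feller(1971)]{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Gasser et~al.(1985)]{GMM} Gasser, T., H.-G. M\"uller and V. Mammitzsch (1985). Kernels for nonparametric curve estimation. \emph{J. R. Stat. Soc. B} 47, 238--252.

\bibitem[Granovsky and M\"uller(1991)]{GM} Granovsky, B. L. and H.-G. M\"uller (1991). Optimizing kernel methods: a unifying variational principle. \emph{Int. Stat. Rev.} 59, 373--388.

\bibitem[Hall et~al.(1987)]{Hall} Hall, P., G. S. Watson and J. Cabrera (1987). Kernel density estimation with spherical data. \emph{Biometrika} 74, 751--762.

\bibitem[Kabgani and Lotfian(2026)]{Kabgani} Kabgani, A. and E. Lotfian (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

\bibitem[Klemel\"a(2000)]{Klemela} Klemel\"a, J. (2000). Estimation of densities and derivatives of densities with directional data. \emph{J. Multivariate Anal.} 73, 18--40.

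\bibitem[M\"uller(1984)]{Muller} M\"uller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. \emph{Ann. Statist.} 12, 766--774.

\bibitem[Robbins(1980)]{Robbins} Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. \emph{J. Optim. Theory Appl.} 31, 85--99.

\bibitem[Swanepoel(1987)]{Swanepoel} Swanepoel, J. W. H. (1987). Optimal kernels when estimating non-smooth densities. \emph{Comm. Statist. Theory Methods} 16, 1835--1848.

\bibitem[Tenreiro(2022)]{Tenreiro} Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection. \emph{J. Nonparametr. Stat.} 34, 377--406.

\bibitem[Tsuruta(2026)]{Tsuruta} Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

\bibitem[van Eeden(1985)]{vanEeden} van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. \emph{Ann. Inst. Statist. Math.} 37, 461--472.

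\bibitem[Watson and Leadbetter(1963)]{WL} Watson, G. S. and M. R. Leadbetter (1963). On the estimation of the probability density, I. \emph{Ann. Math. Statist.} 34, 480--491.

\bibitem[Widman(1971)]{Widman} Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} 5, 299--308.

\bibitem[Yamasaki and Tanaka(2023)]{Yamasaki} Yamasaki, R. and T. Tanaka (2023). Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046.

\end{thebibliography}

\end{document}
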